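\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\let\hat\widehat
\let\tilde\widetilde

\title{Sampling Silence: The Memory Needed to Measure\\ Burstiness in Temporal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The burstiness of a temporal network compares the standard deviation of its inter-contact times with their mean. It has been estimated empirically from streaming samples, without error guarantees. In this work, we determine the memory that this task requires in a single pass, up to logarithmic factors. Let $T$ be the number of interactions and $\eps$ the error, and let $\kappa$ measure the weight of the gaps cut off by the end of the stream. The answer is $\max\{\kappa/\eps^2,\sqrt T/\eps\}$, capped at $T$. If links are numbered in order of first appearance, the maximum becomes a \emph{minimum}. For bounded $\kappa$ and fixed $\eps$, memory then drops from $\sqrt T$ to polylogarithmic. The algorithm behind this drop reverses the usual sampling rule: it admits links while they are silent and evicts them when they interact. We also show that the second moment is the last one that can be estimated so cheaply. For $p\ge2$, the $p$-th moment on $n$ numbered links needs memory $\min\{n,(n^{p-2}/\eps^p)^{1/(p-1)}\}$, and the same algorithm attains this bound.
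\end{abstract}

\section{Introduction}

Interactions in communication and contact networks tend to arrive in bursts separated by long silences~\cite{holme}. A standard summary of this behavior is the \emph{burstiness} $B=(\sigma-\mu)/(\sigma+\mu)$, where $\mu$ and $\sigma$ are the mean and standard deviation of the times between consecutive interactions on the same link~\cite{goh}. The same two moments determine the mean wait for the next contact, and so affect the speed of spreading processes~\cite{kivela}.

The direct way to compute $B$ keeps one timestamp per link. Ahmed, Duffield and Rossi~\cite{tns} instead keep a fixed-size reservoir that favors frequently active links. They derive unbiased estimators for link strengths and motif counts. They also compute burstiness and link persistence from the reservoir, and report experiments with sampling fractions between $0.1$ and $0.5$. Their theorems do not cover these two statistics.

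Burstiness differs from link strength in an important way. A link contributes most to $\sigma$ when it does \emph{not} appear in the stream, and one long silence can outweigh all the others. This raises two questions: how much memory does burstiness need, and which links should occupy it? In this paper we answer both, with algorithms and matching lower bounds.

\parab{Summary of Contributions:}
\begin{itemize}
\item We determine the single-pass space complexity of burstiness, both for arbitrary link names and for links numbered in order of appearance (Theorem~\ref{thm:main}). The bounds are tight in all parameters up to logarithmic factors.
\item We propose \emph{silence sampling}, which has unbiased estimators of the moments of inter-contact times and of their variances (Theorem~\ref{thm:silence}). For the first two moments, its relative variance bound does not grow with the number of links or interactions.
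\item We propose \emph{age sampling}, which needs no assumption on the gaps cut off by the end of the stream (Theorem~\ref{thm:age}). It also estimates link persistence in polylogarithmic space.
\item We show that every moment above the second needs polynomial space, and that silence sampling is optimal for these moments (Theorem~\ref{thm:moments}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Summary of notation.}
\begin{tabular}{rl}
\toprule
$T$, $n$, $H$ & bound on the number of interactions, number of links, last timestamp\\
$b_e$ & time of the first interaction on link $e$\\
$G_p$ & sum of $p$-th powers of the closed gaps\\
$\bar G_p$ & the same sum over closed and open gaps\\
$\kappa_p$ & $\bar G_p/G_p$\\
$\hat K$ & reservoir of sampled links\\
$W$ & word size in bits\\
\bottomrule
\end{tabular}
\end{table}

\section{Online Estimation Framework}

\subsection{Notation \& Problem Definition}

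\parab{Interactions and Gaps.} The input is a stream of at most $T$ interactions $(e,t)$, where $e$ names a link and $t\ge0$ is an integer. Timestamps are nondecreasing, and each link has at most one interaction per timestamp. Two consecutive interactions on a link delimit a \emph{closed gap}, whose length is an inter-contact time. Each link also has one \emph{open gap}, from its last interaction to the last timestamp $H$ of the stream. We assume that there is at least one closed gap.

Let $G_p$ be the sum of the $p$-th powers of the lengths of the closed gaps. Let $\bar G_p$ also include the open gaps, with $0^0=1$. Thus $\bar G_0$ is the number of interactions and $G_0=\bar G_0-n$. The average link persistence of~\cite{tns} is $G_1/n$, and burstiness is
\begin{equation}\label{eq:B}
B=\frac{\sqrt{\rho-1}-1}{\sqrt{\rho-1}+1},\qquad \rho=\frac{G_0G_2}{G_1^2}=1+\frac{\sigma^2}{\mu^2}.
\end{equation}

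\begin{Definition}[Censoring Ratio]
Let $\kappa_p=\bar G_p/G_p$. The censoring ratio of a stream is $\max\{\kappa_0,\kappa_1,\kappa_2\}$.
\end{Definition}

This ratio is close to $1$ when links interact repeatedly until the end of the stream. It is large when, for example, nearly all links appear only once.

\begin{Definition}[Numbered Stream]
A stream is numbered if, for every $i$, the $i$-th distinct link to appear has the name $i$.
\end{Definition}

Streams are numbered when the application issues serial identifiers on first use, or when a known set of links all report at the start. The numbering has to come with the data, since renaming arbitrary links takes a dictionary. We do not use the endpoints of a link, so the results apply equally to the activity of vertices.

\parab{Space.} The stream is fixed in advance and read once. An algorithm knows the parameters in the statement of each theorem, may be randomized, and must succeed with probability $2/3$. Space is measured in bits, in the worst case. Names, timestamps, $T$ and $1/\eps$ are below $2^W$, and $\tilde O$, $\tilde\Theta$ hide powers of $W$. Our hard instances use numbers polynomial in the stated parameters, and we assume that a word can hold them.

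\subsection{The Memory Needed for Burstiness}

\begin{theorem}[\textbf{Burstiness}]\label{thm:main}
Let $T$, $\kappa$ and $1/\eps$ exceed a sufficiently large absolute constant. Consider streams with at most $T$ interactions, censoring ratio at most $\kappa$, and $B\ge-1/2$. The space needed to estimate $B$ within $\pm\eps$ is
\begin{itemize}
\item[(i)] $\tilde\Theta\big(\min\{T,\ \max\{\kappa/\eps^2,\ \sqrt T/\eps\}\}\big)$ on general streams;
\item[(ii)] $\tilde\Theta\big(\min\{T,\ \kappa/\eps^2,\ \sqrt T/\eps\}\big)$ on numbered streams.
\end{itemize}
\end{theorem}

The condition $B\ge-1/2$ excludes nearly periodic streams, where the square root in~\eqref{eq:B} is singular. Without it, the same algorithms have error $O(\sqrt\eps)$. The lower bounds hold already for $0\le B\le1/2$.

Every stream becomes numbered after renaming. Hence a sampler whose behavior is invariant under renaming, such as the reservoir of~\cite{tns}, is subject to bound (i) even on numbered streams.

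\begin{theorem}[\textbf{Other Moments}]\label{thm:moments}
Fix $p\ge1$, and let $n$ and $1/\eps$ be sufficiently large. Consider streams with at most $n$ links and $\kappa_p\le2$. The space needed to estimate $G_p$ within a factor $1\pm\eps$ is
\begin{itemize}
\item[(i)] $\tilde O(1/\eps^2)$ on numbered streams, if $p\le2$;
\item[(ii)] $\tilde\Theta\big(\min\{n,\ (n^{p-2}/\eps^{p})^{1/(p-1)}\}\big)$ on numbered streams, if $p\ge2$;
\item[(iii)] $\tilde\Theta(n)$ on general streams, if $p\ge2$.
\end{itemize}
\end{theorem}

For example, at fixed accuracy the third moment of a numbered stream needs $\tilde\Theta(\sqrt n)$ bits.

\section{Proposed Algorithms}\label{sec:alg}

We use three samplers. The first two apply to numbered streams and give the terms $\kappa/\eps^2$ and $\sqrt T/\eps$ in Theorem~\ref{thm:main}(ii). The third applies to general streams.

\subsection{Silence Sampling}

\parab{Setup and Key Intuition.} When a gap begins, we cannot tell whether it will be long. In a numbered stream we can postpone the decision, because we can name a link without seeing it. We keep choosing random links and watch each until it interacts. An active link returns its slot quickly, while a silent link offers many chances to be chosen.

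A \emph{cell} is a pair $(e,t)$ with $b_e\le t<H$. It belongs to the gap of $e$ that covers $[t,t+1]$, so a gap of length $g$ has $g$ cells. Algorithm~\ref{alg:silence} samples cells. Its admission probability halves for every $k$ occupied slots and \emph{rises again} when slots are freed.

\begin{algorithm}[h]
\caption{Silence Sampling}\label{alg:silence}
\begin{algorithmic}[1]
\Require numbered stream, integer $k$, exponent $p\ge1$
\State $\hat K=\emptyset$; $\hat G_p=0$; $\hat V_p=0$
\For{$t=0,1,\dots,H$}
  \For{each interaction $(e,t)$}
    \If{$e\in\hat K$, with stored pair $(s,w)$}
      \State $R=t-s$; \ $\phi=R^p-(R-1)^p$
      \State $\hat G_p=\hat G_p+(R-1)^p+w\phi$; \ $\hat V_p=\hat V_p+w(w-1)\phi^2$
      \State remove $e$ from $\hat K$
    \EndIf
  \EndFor
  \State \textbf{if} the stream has ended \textbf{then return} $\hat G_p,\hat V_p$
  \For{$e=1,\dots,$ the largest name seen so far}
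    \State $w=2^{\lfloor|\hat K|/k\rfloor}$
    \State \textbf{if} $e\notin\hat K$ \textbf{then} with probability $1/w$ add $e$ to $\hat K$, storing $(t,w)$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The value $w$ changes only when $\hat K$ does, so an implementation can use geometric skips in place of visiting every cell. For noninteger $p$ the analysis uses exact powers. Rounding them to $O(W)$ bits has a negligible effect.

\subsection{Age Sampling}

\parab{Setup and Key Intuition.} Silence sampling wastes slots on links that never return. Our second sampler spends no slot on such a link unless it had been active for some time. It uses a different consequence of numbering: the name of a link reveals its approximate age.

\parab{Approximate Ages.} Keep a list of pairs $(i,b_i)$ and append each new link. At time $t$, whenever three consecutive entries $i<i'<i''$ satisfy $t-b_i\le(1+\eps)(t-b_{i''})$, delete the middle one. The \emph{approximate age} of $e$ is $t-b_i$, where $i$ is the largest listed name with $i\le e$.

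\parab{Sampling and Estimation.} Fix a power of two $\tau\ge1$. Let $v_e$ be pairwise independent hash values, uniform on $\{1,\dots,\tau\}$. For integers $x\ge0$ put
\[
\chi_e(0)=0,\qquad \chi_e(x)=\frac{\one\{v_e\le x\}}{\min\{1,x/\tau\}}\quad(x\ge1).
\]
After each interaction on $e$, if $v_e$ is at most its approximate age, store $e$ with that age and the timestamp, replacing any earlier record of $e$.

Consider a closed gap of $e$ of length $g$. Let $x$ and $y$ be the approximate ages at its start and end, and let $z=\lceil y/2\rceil$. When the gap closes, add to $\hat G_2$ the quantity
\begin{equation}\label{eq:Z}
Z=\begin{cases}
g^2\chi_e(x)&\text{if }x\ge z,\\
y^2\chi_e(z)-x(2y-x)\chi_e(x)&\text{if }x<z.
\end{cases}
\end{equation}
This can always be computed. If $e$ was stored at the start of the gap, every term is known. Otherwise $v_e>x$, and both cases equal $y^2\chi_e(z)$, which involves neither $g$ nor $x$.

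At the end, set $\hat G_1=\sum_e L_e\chi_e(L_e)$, where $L_e$ is the approximate age of $e$ at its last interaction. Only stored links contribute to this sum.

\subsection{First-Arrival Sampling}

For general streams a standard scheme suffices. Maintain a nondecreasing power of two $\tilde n$ that always lies between the current number of distinct links and eight times that number. This takes $\tilde O(1)$ bits and succeeds with probability $0.99$: take the median of $O(W)$ factor-two distinct-count sketches~\cite{knw}, double it, round up, and keep the running maximum.

Let $m$ be a power of two. Let $u_e$ be pairwise independent hash values, uniform on the multiples of $2^{-W-3}$ in $(0,1]$ and independent of $\tilde n$. When an unstored link $e$ arrives, update $\tilde n$ and admit $e$ permanently if $u_e\le\min\{1,m/\tilde n\}$. The threshold never rises, so a link is admitted at its first arrival or never. Write $\pi_e$ for the threshold at that arrival. Each closed gap of length $g$ on a stored link adds $g^p/\pi_e$ to $\hat G_p$.

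\section{Estimation Guarantees}

This section states the guarantees for the three samplers. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[\textbf{Silence Sampling}]\label{thm:silence}
Let $p\ge1$ and $k\ge2p$. On every numbered stream, Algorithm~\ref{alg:silence} satisfies:
\begin{itemize}
\item[(i)] $\E\hat G_p=G_p$ and $\E\hat V_p=\var(\hat G_p)$.
\item[(ii)] With probability at least $0.99$, $|\hat K|\le k\log_2(1200\,T^2H^2)$ at all times.
\item[(iii)] If $p\le2$, then $\var(\hat G_p)\le 12p^2\,(\kappa_p/k)\,G_p^2$.
\item[(iv)] If $p\ge2$, then $\var(\hat G_p)\le 3p^2\big(\kappa_p\,n^{p-2}(6/k)^{p-1}\big)^{2/p}\,G_p^2$.
\end{itemize}
\end{theorem}

The reason for (iii) is clearest at $p=2$. Admissions are slow only when the total time for which links have been silent is large. Summed over the whole stream, that total is at most $\bar G_2$. So any congestion that could hide a long gap also increases $\bar G_2$, by enough to absorb the error.

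\begin{theorem}[\textbf{Age Sampling}]\label{thm:age}
Let $\eps\le1/3$. On every numbered stream, age sampling satisfies:
\begin{itemize}
\item[(i)] The list has $O(W/\eps)$ entries, and the expected number of links ever stored is at most $2G_1/\tau$.
\item[(ii)] $G_p\le\E\hat G_p\le(1+3\eps)^2G_p$ for $p=1,2$.
\item[(iii)] $\var(\hat G_1)\le2\tau G_1$ and $\var(\hat G_2)\le1024\,\tau^2G_2$. Both variances vanish if $\tau=1$.
\end{itemize}
\end{theorem}

With $m$ slots we can afford $\tau\approx G_1/m$. Since $G_1^2\le TG_2$, the relative variances are then $O(1/m)$ and $O(T/m^2)$. The proof of Theorem~\ref{thm:main} shows how to choose $\tau$ online. In particular, $\tilde O(1/\eps^2)$ bits give link persistence within a factor $1\pm\eps$ on every numbered stream.

\begin{theorem}[\textbf{First-Arrival Sampling}]\label{thm:first}
Condition on any successful run of the sketch $\tilde n$. Then $\hat G_1$ and $\hat G_2$ are unbiased, at most $m(1+\ln T)$ links are stored in expectation, and
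\[
\var(\hat G_1)\le\frac{8\kappa_1}{m}\,G_1^2,\qquad
\var(\hat G_2)\le\Big(\frac{16\kappa_2}{m}+\frac{128\,T}{m^2}\Big)G_2^2 .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds hold for all algorithms, whether or not they sample. They use two facts about public-coin protocols with any fixed success probability above $1/2$.
\begin{itemize}
\item \emph{Index}~\cite{knr}. If Alice holds $N$ bits and sends one message, from which Bob must recover a bit of his choice, then the message has $\Omega(N)$ bits.
\item \emph{Disjointness}~\cite{razborov}. Deciding whether two subsets of $[n]$ are disjoint or share exactly one element takes $\Omega(n)$ bits, with any number of rounds.
\end{itemize}
The next lemma is the reduction of Jayram, Kumar and Sivakumar~\cite{jks} applied block by block. Similar statements appear in~\cite{psw,lin}.

\begin{lemma}[\textbf{Block Sums}]\label{lem:block}
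Let $h\ge1024$ and $N=qh$. Alice holds $x\in\{0,1\}^N$, divided into $q$ blocks of length $h$. Bob holds a subset $S$ of one block. A message that lets Bob estimate $y=\sum_{i\in S}x_i$ within $\pm\sqrt h$, with probability $2/3$, has $\Omega(N)$ bits.
\end{lemma}

\parab{Three Hard Streams.} Each construction has a length parameter $r\ge80$, and we put $M=hr^2$. It uses links named $(i,0)$ and $(i,1)$ for $i\le N$. It also has $4h$ padding links, which interact at times $0$ and $r$.
\begin{itemize}
\item[(a)] \emph{Few links return} ($r=80$). The links $(i,x_i)$ interact at time $0$. The links $(i,1)$ with $i\in S$ interact at time $r$. Another $M$ links interact at times $0$ and $1$.
\item[(b)] \emph{Few links pause} ($r=q$). The links $(i,x_i)$ interact at time $0$. The links $(i,1)$ with $i\in S$ interact at time $r$. The remaining $2N-|S|$ links of the form $(i,0)$ or $(i,1)$ interact at all times $1,\dots,r$.
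\item[(c)] \emph{Both together} ($r=q$). All links interact at time $0$, in a fixed order that gives their numbers. The links $(i,x_i)$ interact at all times $1,\dots,r$. The links $(i,0)$ with $i\in S$ interact at time $2r$.
\end{itemize}
In each stream $B$ determines $y$. On general streams, (a) forces $\kappa/\eps^2$ bits and (b) forces $\sqrt T/\eps$ bits, which gives the maximum in Theorem~\ref{thm:main}. Stream (c) is numbered, but it needs both heavy censoring and many interactions, which gives the minimum.

\section{Related Work}

The closest work is~\cite{tns}, from which we take the setting and the statistics. Kivel\"a and Porter~\cite{kivela} study the statistical bias caused by gaps that a finite window cuts off. Our censoring ratio describes a computational cost of such gaps. Other streaming work on pairs of occurrences of a key covers cache hit rate curves~\cite{drudi} and per-flow latency and loss~\cite{lean}. We know of no earlier space bounds for burstiness or for the higher moments of inter-contact times. Frequency moments also have a threshold at $p=2$, with space $\tilde\Theta(n^{1-2/p})$ above it at fixed accuracy~\cite{ams,bjks,iw}. The exponent in Theorem~\ref{thm:moments} is the larger number $1-1/(p-1)$.

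The times since each link's last interaction form a vector subject to increments and resets. Sketches for such vectors are studied in~\cite{ccd,pavan,lin,cgns}. Relative error for the current sum needs linear space in that model~\cite{pavan}. The known guarantees are instead relative to the sum without resets~\cite{lin}, or to the largest sum so far~\cite{cgns}. These guarantees do not yield Theorem~\ref{thm:silence}. If $n$ links are silent for $d$ steps and then active at each of $d^2$ steps, the running maxima add up to $\Theta(nd^3)$, whereas $G_2=\Theta(nd^2)$. Letting the sampling rate recover is what gives relative error for the sum over time.

Several components of our algorithms are known. Halving a probability as a count grows is Morris's idea~\cite{morris}. Counting exactly after admission is sample-and-hold~\cite{estan}, and the update of $\hat G_p$ has the form of the sample-and-hold estimators in~\cite{cap}. The list of ages is a smooth histogram~\cite{smooth}. First-arrival sampling is a variant of historic inverse probability estimation~\cite{hip}, and only its analysis for gaps is new.

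\section{Conclusion}

This work determined the single-pass memory needed for burstiness, up to logarithmic factors. The task has two sources of difficulty: links that never return, and long silences hidden among active links. With arbitrary names, either one makes it expensive. With numbered links, each can be overcome alone, and only their combination is costly. Our results are worst-case bounds. The exact logarithmic factors, the dependence on $\eps$ for nearly periodic streams, and an empirical evaluation are left for future work.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

We first analyze the three samplers, and then prove Lemma~\ref{lem:block} and Theorems~\ref{thm:main} and~\ref{thm:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:silence}]
(i) Order the cells as the algorithm visits them. For a cell $c=(e,t)$, let $w_c$ be the value of $w$ at that visit. Let $\eta_c$ indicate that $e\notin\hat K$ just before the visit, and let $\xi_c$ indicate admission at $c$. The past determines $w_c$ and $\eta_c$, and given the past, $\xi_c$ is Bernoulli with mean $\eta_c/w_c$. Let $R_c$ be the time from $t$ to the end of the gap, and put $\phi_c=R_c^p-(R_c-1)^p$. The numbers $\phi_c$ are deterministic.

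A closed gap $I$, of length $|I|$, has at most one admission. Its contribution to $\hat G_p$ equals
\[
|I|^p+\sum_{c\in I}\phi_c\,(w_c\xi_c-\eta_c).
\]
Indeed, $\sum_{c\in I}\phi_c\eta_c$ telescopes to $|I|^p-(R_{c'}-1)^p$ if admission occurs at $c'$, and to $|I|^p$ if there is none. The variables $w_c\xi_c-\eta_c$ are martingale differences with conditional variance $\eta_c(w_c-1)$. Hence $\E\hat G_p=G_p$ and
\begin{equation}\label{eq:var}
\var(\hat G_p)=\sum_{I\text{ closed}}\sum_{c\in I}\phi_c^2\,\E[\eta_c(w_c-1)]
\le p^2\sum_{I\text{ closed}}|I|^{2p-2}\sum_{c\in I}\E[\eta_c(w_c-1)].
\end{equation}
Since $\E[\xi_cw_c(w_c-1)]=\E[\eta_c(w_c-1)]$, the middle expression is $\E\hat V_p$.

(ii) For a cell $(e,t)$, let $a_{e,t}$ count the cells of its gap up to and including time $t$. Put $A_t=\sum_e a_{e,t}$. Fix a moment just before or just after the visit to a cell of time $t$, and let $w=2^{\lfloor|\hat K|/k\rfloor}$ at that moment. Interactions evict their links, so every link in $\hat K$ was admitted at one of the $A_t$ cells just counted.

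Suppose that $w\ge2^{j+1}$ for an integer $j\ge0$. Then $|\hat K|\ge(j+1)k$. Each of the $k$ most recently admitted members of $\hat K$ entered when at least $jk$ links were present. For any fixed cell, the conditional probability given the past of such an admission is at most $2^{-j}$. A union bound over sets of $k$ cells gives
\[
\Pr(w\ge2^{j+1})\le\binom{A_t}{k}2^{-jk}\le\Big(\frac{6A_t}{k\,2^{j+1}}\Big)^k .
\]
As $w$ is a power of two, it follows that
\begin{equation}\label{eq:tail}
\Pr\big(w\one\{w>1\}>x\big)\le\big(6A_t/(kx)\big)^k\qquad\text{for all }x>0 .
\end{equation}
There are at most $TH$ cells, and $A_t\le TH$. Take $x=600\,T^2H^2$ and a union bound over cells. With probability $0.99$ we have $w\le x$ throughout, so $|\hat K|\le k(1+\log_2x)$.

(iii) Integrating~\eqref{eq:tail} gives, for $0<\alpha\le k/2$ and every cell $c$ of time $t$,
\begin{equation}\label{eq:mom}
\E\big[w_c^\alpha\one\{w_c>1\}\big]\le\frac{k}{k-\alpha}\Big(\frac{6A_t}{k}\Big)^\alpha\le2\Big(\frac{6A_t}{k}\Big)^\alpha .
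\end{equation}
In particular $\E[\eta_c(w_c-1)]\le12A_t/k$. Any gap $J$, open or closed, shares at most $\min\{|I|,|J|\}$ times with $I$, and contributes at most $|J|$ to $A_t$ at each. Therefore, for $1\le p\le2$,
\[
\sum_{(e,t)\in I}A_t\le\sum_J|J|\min\{|I|,|J|\}\le\sum_J|J|\cdot|I|^{2-p}|J|^{p-1}=|I|^{2-p}\,\bar G_p .
\]
Substituting in~\eqref{eq:var} gives $\var(\hat G_p)\le12p^2G_p\bar G_p/k$.

(iv) Define $D>0$ by $D^p=(6/k)^{p-1}n^{p-2}\bar G_p$. Considering the cases $w_c\le D$ and $w_c>D$ gives
\[
\eta_c(w_c-1)\le D^2\,\eta_c/w_c+D^{2-p}\,w_c^{p-1}\one\{w_c>1\}.
\]
For the first term, $\sum_{c\in I}\E[\eta_c/w_c]=\E\sum_{c\in I}\xi_c\le1$. For the second, convexity gives
\[
\sum_tA_t^{p-1}\le n^{p-2}\sum_{(e,t)}a_{e,t}^{p-1}\le n^{p-2}\bar G_p .
\]
The gap $I$ has at most one cell per time, so~\eqref{eq:mom} with $\alpha=p-1$ yields $\sum_{c\in I}\E[\eta_c(w_c-1)]\le3D^2$. By~\eqref{eq:var}, and since $2p-2\ge p$,
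\[
\var(\hat G_p)\le3p^2D^2G_{2p-2}\le3p^2D^2G_p^{2-2/p}.
\]
This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:age}]
\emph{The list.} Consecutive entries $i<i'$ satisfy either $i'=i+1$ or $t-b_i\le(1+\eps)(t-b_{i'})$. This is preserved by appending, by deletion, and by increasing $t$. The first link and the newest link are always listed. Since $b_e$ is nondecreasing in $e$, a link of true age $a=t-b_e$ has approximate age in $[a,(1+\eps)a]$. After the deletions, the integer ages of entries two places apart differ by more than a factor $1+\eps$, so there are $O(W/\eps)$ entries. The entry that represents a given link can only move earlier. Hence $y-x\ge g$ for every closed gap.

\emph{Storage and $\hat G_1$.} The true ages at the last interactions sum to $G_1$, so $G_1\le\sum_eL_e\le(1+\eps)G_1$. Link $e$ is ever stored if and only if $v_e\le L_e$, which has probability at most $L_e/\tau$. This proves (i). For $x\ge1$,
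\begin{equation}\label{eq:chi}
\E\chi_e(x)=1,\qquad \var(\chi_e(x))\le(\tau/x)\,\one\{x<\tau\}.
\end{equation}
With pairwise independence, this gives the claims on $\hat G_1$. It also shows that both estimators are deterministic when $\tau=1$.

\emph{Mean of $\hat G_2$.} Consider a closed gap that starts at true age $a$. In the first case of~\eqref{eq:Z}, $\E Z=g^2$. In the second, $\E Z=(y-x)^2$, including when $x=0$. In that case $a\le x<y/2\le\frac23(a+g)$. Thus $a\le2g$, $y\le4g$ and $z\le2g$, and
\[
g\le y-x\le(1+\eps)(a+g)-a\le(1+3\eps)g .
\]
Summing over gaps proves (ii).

\emph{Variance of $\hat G_2$.} Write $\operatorname{sd}$ for standard deviation. If $x\ge\tau$, then $Z$ is deterministic. Suppose that $x<\tau$. In the first case of~\eqref{eq:Z} we have $g\le y-x\le x<\tau$, so $\operatorname{sd}(Z)\le g^2\sqrt{\tau/x}\le g\sqrt{\tau g}$. In the second case, use~\eqref{eq:chi} with $y\le2z$ and $x<z$. Each of the two terms has standard deviation at most $2y\sqrt{\tau\min\{z,\tau\}}$, where $y\le4g$ and $z\le2g$. In both cases,
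\[
\operatorname{sd}(Z)\le16\,g\sqrt{2\tau\min\{g,\tau\}} .
\]
Now fix a link. Its gaps with $x<\tau$ start at true age below $\tau$, so all but the last of them have total length below $\tau$. Hence $\sum\min\{g,\tau\}\le2\tau$ over these gaps. By the triangle and Cauchy--Schwarz inequalities, the total contribution of the link has variance at most $512\,\tau\cdot2\tau\sum g^2$. Contributions of different links are pairwise independent, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
For the analysis, index the links by order of first arrival. Under the conditioning, $\pi_i$ is deterministic and $\min\{1,m/(8i)\}\le\pi_i\le m/i$. This gives unbiasedness and the storage bound.

Let $\ell_i=H-b_i$, and let $Y_{i,p}\le\ell_i^p$ be the contribution of link $i$ to $G_p$. By pairwise independence,
\[
\var(\hat G_p)=\sum_i(1/\pi_i-1)Y_{i,p}^2\le\frac8m\sum_{i>m/8}i\ell_i^p\,Y_{i,p}.
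\]
The $\ell_i$ are nonincreasing, and $\ell_j$ is the total length of the closed and open gaps of link $j$. Hence $i\ell_i\le\sum_{j\le i}\ell_j\le\bar G_1$, which settles $p=1$.

For $p=2$, apply Cauchy--Schwarz separately to the at most $T$ closed gaps and to the $i$ open gaps in the same sum:
\[
i\ell_i\le\sqrt{TG_2}+\sqrt{i\bar G_2}.
\]
Thus $i\ell_i^2\le2TG_2/i+2\bar G_2\le(16T/m+2\kappa_2)G_2$ for $i>m/8$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $d$ be the largest odd integer at most $h/1024$, so $d\ge h/3072$. We solve Index on $qd$ signs $\zeta_{j,l}$, where $j\le q$ and $l\le d$. Take public independent uniform signs $\omega_{i,l}$ for $i\le h$ and $l\le d$. Alice sets bit $i$ of block $j$ to $\one\{\sum_l\zeta_{j,l}\omega_{i,l}>0\}$. To learn $\zeta_{j,l}$, Bob lets $S$ consist of the positions $i$ in block $j$ with $\omega_{i,l}=1$.

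Then $y-|S|/2$ is a sum of $h$ independent terms in $[-\frac12,\frac12]$. Each has mean $\zeta_{j,l}P_0/4$, where $P_0\ge1/(2\sqrt d)$ is the probability that $d-1$ uniform signs sum to zero. So the mean of the sum has sign $\zeta_{j,l}$ and magnitude at least $h/(8\sqrt d)\ge4\sqrt h$. By Chebyshev's inequality, a deviation of $3\sqrt h$ or more has probability at most $1/36$. Bob therefore recovers $\zeta_{j,l}$ with probability at least $2/3-1/36>0.6$. The message must have $\Omega(qd)=\Omega(N)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=\sigma/\mu=\sqrt{\rho-1}$. Differentiating~\eqref{eq:B} gives
\begin{equation}\label{eq:dB}
\frac1{2\gamma}\le\frac{dB}{d\ln\rho}=\frac{1+\gamma^2}{\gamma(1+\gamma)^2}\le\frac1\gamma .
\end{equation}

\emph{Upper bounds.} The condition $B\ge-1/2$ means $\gamma\ge1/3$. By~\eqref{eq:dB}, it suffices to estimate $G_0,G_1,G_2$ within factors $1\pm O(\eps)$ and then rescale $\eps$. Storing the stream gives the bound $\tilde O(T)$. We may therefore assume that $T\ge1/\eps^2$, since otherwise $T$ is the smallest term. Below, $C$ is a large constant.

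On general streams, use Theorem~\ref{thm:first} with $m$ the least power of two above $C(\kappa/\eps^2+\sqrt T/\eps)$. Abort if more than $100m(1+\ln T)$ links are stored. The inequalities of Markov and Chebyshev then give $G_1$ and $G_2$ with probability $0.9$. For $G_0$, keep $m$ independent uniformly random interactions by reservoir sampling, and record whether the link of each one interacts again. Each does so with probability $G_0/\bar G_0\ge1/\kappa$, and $\bar G_0$ is counted exactly. This estimates $G_0$ with relative variance at most $\kappa/m$.

On numbered streams, $n$ is the largest name, so $G_0$ is known exactly. Run Algorithm~\ref{alg:silence} for $p=1,2$ with $k=\lceil C\kappa/\eps^2\rceil$, and abort if the reservoir exceeds $k(4W+11)$ links. Theorem~\ref{thm:silence} gives the bound $\tilde O(\kappa/\eps^2)$.

For the remaining bound, let $m=\lceil C\sqrt T/\eps\rceil\ge C/\eps^2$. Run age sampling for each $\tau=1,2,4,\dots,2^{2W}$. Abandon a copy once it stores more than $200m$ links, and report the surviving copy with the smallest $\tau$. Let $\tau^*$ be the least of these values that is at least $G_1/m$. By Theorem~\ref{thm:age}(i), its copy survives with probability $0.99$. It is then enough that all copies with $\tau\le\tau^*$ would be accurate if run to completion. The copy $\tau=1$ is always accurate. If $\tau^*>1$, then $\tau^*<2G_1/m$, and the relative variances of the other copies sum geometrically to
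\[
O\big(\tau^*/G_1+(\tau^*)^2/G_2\big)=O(1/m+T/m^2)=O(\eps^2/C),
\]
where we used $G_1^2\le TG_2$. Theorem~\ref{thm:age}(ii), Chebyshev's inequality and a union bound give the required accuracy. The space is $\tilde O(\sqrt T/\eps)$.

\emph{Lower bounds.} In each stream of Section~\ref{sec:lower}, an initial part depends only on $x$ and the rest only on $S$. Alice runs the algorithm on her part and sends its state to Bob. Apart from the $4h$ padding gaps of length $r$, the closed gaps are as follows, where $s=|S|$.
\begin{center}
\begin{tabular}{cllcc}
\toprule
& number $U$ of gaps of length $1$ & other gaps & interactions & censoring ratio\\
\midrule
(a) & $M$ & $y$ of length $r$ & $O(qh)$ & $O(q)$\\
(b) & $(2N-s)(r-1)+N-y$ & $y$ of length $r$ & $O(q^2h)$ & $\le2$\\
(c) & $M$ & $s-y$ of length $r$, $y$ of length $2r$ & $O(q^2h)$ & $O(q)$\\
\bottomrule
\end{tabular}
\end{center}
In (b) and (c) we have $M=Nr$, and in all cases $M\le U\le2M$. For the last column, note that $G_0,G_1,G_2\ge M$ and that there are $O(N)$ links. In (a) and (c) each open gap has length at most $2r$, so the ratio is $O(Nr^2/M)=O(q)$. In (b) every link interacts at the last timestamp, and there are at most $M$ links.

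The quantities $U,G_0,G_1,G_2$ are affine functions of $y$, with coefficients known to Bob. Their slopes satisfy $G_0'\ge0$, $G_1'\le r$ and $G_2'\ge r^2/2$. Since $s\le h$ and $r\ge80$, for every real $y\in[0,s]$,
\[
U\le G_0\le G_1\le U+6hr\le1.1\,U,\qquad 3U\le U+4M\le G_2\le10M .
\]
Hence $2\le\rho\le10$, so that $1\le\gamma\le3$ and $0\le B\le1/2$. By~\eqref{eq:dB},
\[
\frac{dB}{dy}\ge\frac16\Big(\frac{r^2/2}{10M}-\frac{2r}{M}\Big)\ge\frac1{240h}.
\]
Bob clips the estimate of $B$ to its possible range and inverts this function. If $h\le(240\eps)^{-2}$, he obtains $y$ within $\pm\sqrt h$. By Lemma~\ref{lem:block}, the algorithm uses $\Omega(qh)$ bits.

Take $h=\lfloor\min\{(240\eps)^{-2},T/C\}\rfloor$. When $C$, and then $T$, $\kappa$ and $1/\eps$, are large enough, we have $h\ge1024$. The limits on length and censoring then allow an integer $q\ge80$ of order
\[
\text{(a)}\ \min\{\kappa,T/h\},\qquad \text{(b)}\ \sqrt{T/h},\qquad \text{(c)}\ \min\{\kappa,\sqrt{T/h}\}.
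\]
Streams (a) and (b) give $\Omega(\min\{T,\kappa/\eps^2\})$ and $\Omega(\min\{T,\sqrt T/\eps\})$ bits, which proves (i). Stream (c) is numbered and gives $\Omega(\min\{T,\kappa/\eps^2,\sqrt T/\eps\})$ bits, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
\emph{Upper bounds.} One timestamp per link takes $\tilde O(n)$ bits. The other bounds follow from Theorem~\ref{thm:silence} and Chebyshev's inequality. Take $k$ to be a large constant multiple of $1/\eps^2$ for (i), and of $(n^{p-2}/\eps^p)^{1/(p-1)}$ for (ii).

\emph{Lower bound in (ii).} Let $C_p$ be a large constant, and put
\[
\lambda=\Big\lfloor\frac1{20\eps}\Big\rfloor\ge2,\qquad
r=\big\lceil(n/\lambda^p)^{1/(p-1)}\big\rceil,\qquad
b=\lceil C_p\,n/\eps\rceil,\qquad H=\lambda rb .
\]
The choice of $r$ gives $nrb^p\le H^p$. For $X,Y\subseteq[n]$ and $j\in[n]$, define a stream as follows.
\begin{itemize}
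\item All links interact at time $0$, in order.
\item For $u=1,\dots,r$, the links in $X$ interact at time $ub$ and those in $Y$ at time $ub+1$.
\item Every link except $j$ interacts at all times $rb+2,\dots,H$. Link $j$ interacts at time $H$.
\end{itemize}
This stream is numbered and has $\kappa_p=1$.

Suppose that $X\cup Y\supseteq[n]\setminus\{j\}$. Each link in $X\cup Y$ has $r$ gaps of length in $[b-1,b+1]$ that end by time $rb+1$. Apart from these and the last closed gap of $j$, there are at most $nH$ closed gaps, each of length at most $2$. Rounding the former gaps to length $b$ and discarding the short ones changes $G_p$ by $O_p(nH^p/b)$, which is at most $\eps H^p$.

After this change, the links other than $j$ contribute the known amount $(n-1)rb^p\le H^p$. Link $j$ contributes $H^p$ if $j\notin X\cup Y$. Otherwise it contributes at most
\[
(rb)^p+(H-rb)^p\le\big(\lambda^{-2}+(1-1/\lambda)^2\big)H^p\le(1-1/\lambda)H^p\le(1-20\eps)H^p .
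\]
Since $G_p\le3H^p$, an estimate within a factor $1\pm\eps$ decides whether $j\in X\cup Y$.

Now let Alice and Bob hold an instance of Disjointness, and let $X,Y$ be the complements of their sets. They run $O(\log n)$ independent copies of the algorithm up to time $rb+1$, passing the states fewer than $2r$ times. Bob then completes the stream separately for every $j$ and takes a majority vote for each. The following holds with probability at least $2/3$. If $X\cup Y=[n]$, no vote reports a missing link. If exactly one link is missing, the vote for that link reports it. This solves Disjointness. The algorithm therefore uses $\Omega(n/(r\log n))$ bits, and
\[
n/r=\Omega\big(\min\{n,(n^{p-2}/\eps^p)^{1/(p-1)}\}\big).
\]

\emph{Lower bound in (iii).} Use stream (b) with $h=1024$ and $q$ as large as $2N+4h\le n$ allows. It has $\kappa_p=1$. The moment $G_p=U+(4h+y)r^p$ is at most $7hr^p$, and is affine in $y$ with slope at least $r^p/2$. An estimate within a factor $1\pm\eps$ thus gives $y$ within $14\eps h$, which is at most $\sqrt h$ when $\eps\le1/448$. Lemma~\ref{lem:block} gives $\Omega(N)=\Omega(n)$ bits.
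\end{proof}

\end{document}
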